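# Evaluating Sparse Polynomials on a Semilattice with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of evaluating a polynomial on a semilattice when one party holds the point, another holds the coefficients, and only the $t$ terms are public. If the polynomial is real and takes only the values 0 and 1, we show that $O(\log^4 t)$ bits of deterministic communication suffice, whatever the size, height or shape of the semilattice. Consequently, the log-rank conjecture holds for every boolean matrix whose rows, restricted to some basis of its columns, are closed under intersection. It also holds for every boolean matrix of the form $f(a\wedge b)$ on any semilattice. These results follow from a bound of $O(m\log^2 t+\log q)$ bits, valid over every field, for polynomials with $q$ values and sensitivity $m$. For $m\le\sqrt t$, the term $m\log^2t$ is optimal up to a factor polynomial in $\log\log t$.

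## 1 Introduction

We study the problem of evaluating a sparse polynomial whose argument and coefficients are in different hands. Our polynomials are those of Schapire and Sellie [15]. The domain is a meet-semilattice $X$, each $\tau\in X$ defines the indicator function $\pi_\tau$ of the points above $\tau$, and a polynomial is a linear combination of finitely many such functions. A set $T$ of $t$ terms is fixed in advance. Alice receives a point $x\in X$, Bob receives a polynomial $g=\sum_{\tau\in T}c_\tau\pi_\tau$, and they wish to find $g(x)$.

Alice can always use $t$ bits to say which terms lie below $x$, and for general polynomials nothing much better is possible. Suppose, however, that $g$ represents a concept, so that it takes only the values 0 and 1 on $X$. Its coefficients may still be large and of both signs. *Does being boolean on a semilattice force a sparse polynomial to be cheap to evaluate?*

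One instance of this question is implicit in [15], where the size of the learner's hypotheses is controlled by the matrix $(f(a\wedge b))_{a,b}$. The rank of this matrix is the sparsity of $f$, and its columns are polynomials with a common set of terms. In our problem the columns need not be related in any other way. To our knowledge, the question has not been considered in this generality.

Our main result is that $O(\log^4t)$ bits suffice over any field of characteristic zero. The semilattice need not be distributive, and it may have infinite height.

The result has a simple statement in terms of matrices. Every boolean matrix $M$ of real rank $t$ can be written as $M=AB$, where $A$ is a boolean matrix with $t$ columns and $B$ is real: take for $A$ a basis of the columns of $M$. The log-rank conjecture of Lovász and Saks [9] asserts that $M$ then has communication complexity polylogarithmic in $t$. We prove this whenever the rows of $A$ are closed under intersection, with no further condition on $B$. A converse also holds: every matrix with a cheap protocol is a submatrix of a matrix of this kind with $t$ small.

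Over an arbitrary field, the cost is governed by a parameter $m$ that we call the sensitivity. The protocol uses $O(m\log^2t)$ bits for boolean polynomials, and the main result follows because $m=O(\log^2t)$ in characteristic zero.

**Previous work.** For general boolean matrices of rank $t$, the best published bound that we know is $O(\sqrt t)$, due to Sudakov and Tomon [16] and improving on Lovett [10]. Better bounds are known for three special cases of our problem.

Lovász and Saks [9] gave an $O(\log^2t)$ protocol for deciding whether $a\wedge b$ is the bottom of a lattice. This covers $f(a\wedge b)$ for monotone $f$, and for such $f$ their bound is better than ours.

Yannakakis [18] gave an $O(\log^2t)$ protocol for deciding whether a clique meets an independent set in a graph with $t$ vertices. This is our problem on the semilattice of cliques, with linear polynomials whose coefficients are 0 and 1. Here $m=1$, so we recover his bound. Nearly matching lower bounds are due to Göös, Pitassi and Watson [6] and to Balodis et al. [1].

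Finally, Knop, Lovett, McGuire and Yuan [7], extending work of Buhrman and de Wolf [3], proved a bound of $O(\log^5t\cdot\log n)$ for $f(a\wedge b)$ when $X=\{0,1\}^n$ and $f$ is any boolean function. (See [2] for the quantum theory of these functions.) In this special case our theorem lowers the exponent and removes the dependence on $n$.

The protocol of [7] simulates a shallow, publicly known decision tree whose nodes test monomials. That approach is unavailable here, even when the polynomial is public. If $X$ consists of a bottom element and $t$ atoms, then the sum of the $t$ atomic terms is boolean, but a tree with tests $\pi_\tau$ must test every atom in order to evaluate it at the bottom. Nor can we simply embed $X$ in a cube, since the polynomial need not remain boolean outside $X$.

Several of our tools are borrowed. Sensitivity extends the monotone block sensitivity of [7], and Theorem 4 adapts their Lemma 3.1, which rests on Nisan and Szegedy [11]. Counting the leaves of an unbalanced protocol and then balancing it follows Nisan and Wigderson [12]. Our use of random samples and doubled weights is in the spirit of Clarkson [4]. The new ingredients are a theorem showing that a few terms make many others redundant, and a potential function that turns this redundancy into progress for one of the two players.

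Section 2 gives definitions and Section 3 describes the protocol. The combinatorial facts behind it are proved in Section 4, and the analysis is completed in Section 5. Section 6 contains applications and lower bounds.

## 2 Polynomials, Cubes and Protocols

Let $F$ be a field, and let $X$ be a semilattice, that is, a partially ordered set in which any two elements $a,b$ have a greatest lower bound $a\wedge b$. For $\tau\in X$, let $\pi_\tau(x)$ be 1 if $\tau\le x$ and 0 otherwise. Then

$$\pi_\tau(a\wedge b)=\pi_\tau(a)\,\pi_\tau(b).\tag{1}$$

Throughout, $t\ge2$ and $T\subseteq X$ is a set of at most $t$ elements, called *terms*. A *polynomial on $T$* is a function $g=\sum_{\tau\in T}c_\tau\pi_\tau$ with coefficients in $F$. Its *sparsity* is the number of nonzero coefficients. Logarithms are to base 2 unless indicated otherwise.

For any finite $Z\subseteq X$, the matrix $(\pi_a(b))_{a,b\in Z}$ is triangular with unit diagonal when $Z$ is suitably ordered. Hence the functions $\pi_a$, $a\in Z$, are linearly independent on $Z$. In particular, a polynomial on $T$ is determined by its values on $T$.

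An *$m$-cube* in $X$ is a map $\phi$ from the subsets of $\{1,\dots,m\}$ to $X$ such that $\phi(I\cap J)=\phi(I)\wedge\phi(J)$. Such a map preserves order. The cube is *sensitive* for $g$ if

$$g(\phi(\{i\}))\ne g(\phi(\emptyset))\qquad\text{for } i=1,\dots,m.$$

The *sensitivity* $s(g)$ is the largest $m$ for which $g$ has a sensitive $m$-cube.

For a finite set $Y\subseteq X$, let $\langle Y\rangle$ be the set of meets of nonempty subsets of $Y$. For $S\subseteq T$, let

$$Y[S]=\{y\in Y:\tau\le y\text{ for all }\tau\in S\}.$$

Given $U\subseteq T$, we say that $\tau\in U$ is *isolated in $U$ on $Y$* if the restriction of $\pi_\tau$ to $Y$ takes both values and differs from the restriction of $\pi_\sigma$ for every other $\sigma\in U$. A term that is isolated on $Y$ is isolated on every superset of $Y$.

**Lemma 1** *Let $Y\subseteq X$ be finite and nonempty.*

1. *If $\pi_\sigma=\pi_\tau$ on $Y$, then $\pi_\sigma=\pi_\tau$ on $\langle Y\rangle$. If $\pi_\tau$ is constant on $Y$, then it is constant on $\langle Y\rangle$.*
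2. *If $\tau$ is isolated in $U$ on $Y$ and $c_\tau\neq0$, then $c+\sum_{\sigma\in U}c_\sigma\pi_\sigma$ is not constant on $\langle Y\rangle$.*

**Proof:** Part 1 follows from equation (1).

For part 2, let $y_0$ be the least element of $\langle Y\rangle$, so that $\pi_{y_0}=1$ on $\langle Y\rangle$. On this set each $\pi_\sigma$ either vanishes or equals $\pi_{\sigma'}$, where $\sigma'$ is the meet of the elements of $\langle Y\rangle$ above $\sigma$. Since $\tau$ is isolated, $\tau'$ exists and differs from $y_0$ and from every other $\sigma'$. When the given function is expanded in the independent functions $\pi_a$, $a\in\langle Y\rangle$, the coefficient of $\pi_{\tau'}$ is therefore $c_\tau\ne0$. ■

All protocols are deterministic, and both players must learn the output. We write $D(M)$ for the communication complexity of a matrix $M$. We use the standard *balancing lemma*: a function computed by a protocol tree with $\ell$ leaves can be computed with $O(\log\ell)$ bits [8, Lemma 2.8].

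## 3 The Protocol

Let $G$ be a set of polynomials on $T$. Assume that all of them take values in a fixed set of $q$ elements and have sensitivity at most $m$, where $m\ge1$. Then $|G|\le q^t$.

The value $g(x)$ depends only on which terms lie below $x$. We choose one point for each such set of terms that occurs, and call the resulting set of points $R_0$. Thus $|R_0|\le2^t$, and we may assume that Alice's input lies in $R_0$.

The players maintain a public *state*, which consists of:

- sets $R\subseteq R_0$ and $C\subseteq G$ containing their inputs;
- a set $U\subseteq T$, with a positive weight $w(\tau)$ for each $\tau\in U$;
- for every $h\in C$, an expression

$$h=c_h+\sum_{\tau\in U_h}c_{h,\tau}\,\pi_\tau\qquad\text{valid on }\langle R\rangle,\tag{2}$$

where $U_h\subseteq U$ and all the $c_{h,\tau}$ are nonzero.

We put $\lambda(\tau)=1/w(\tau)$, and we extend both $w$ and $\lambda$ to sets of terms by summation. The aim is to make every $U_h$ empty, at which point Bob knows the answer.

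Terms are eliminated as follows. Given a nonempty $R'\subseteq R$, consider the terms of $U$ that are not constant on $R'$, and group them into classes according to their restrictions to $R'$. In each class choose a term of greatest weight, called its *leader*. To *merge* an expression on $R'$, we absorb the constant terms into $c_h$, replace every other term by its leader, collect coefficients, and discard those that are zero. By Lemma 1, the new expression is valid on $\langle R'\rangle$.

The protocol is shown in Figure 1. Each round begins by finding sets $R'\subseteq R$ and $C'\subseteq C$ such that merging on $R'$ would affect a substantial part of every polynomial in $C'$. Let $K$ be the set of terms that merging would remove. If $K$ is heavy, then learning that $x\in R'$ lets the players discard much of the weight. If $K$ is light, then learning that $g\in C'$ shows that much of Bob's polynomial lies in a small, known set. The players record this by doubling the weights on $K$.

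```
EvalPoly
Given: Alice holds x ∈ R₀ and Bob holds g ∈ G
Output: g(x)
 1  R ← R₀;  C ← G;  U ← T;  w(τ) ← 1 for all τ ∈ T
 2  express each h ∈ C by its nonzero coefficients
 3  while U_h ≠ ∅ for some h ∈ C
 4     (R′, C′) ← FindSplit()
 5     K ← the terms of U that are not leaders on R′
 6     if w(K) ≥ w(U)/16 then
 7        Alice says whether x ∈ R′
 8        yes:  merge every expression on R′;  R ← R′;  U ← U − K
 9        no:   R ← R − R′
10     else
11        Bob says whether g ∈ C′
12        yes:  C ← C′;  double w(τ) for all τ ∈ K
13        no:   C ← C − C′
14  end
15  Bob announces c_g
```

Figure 1: The protocol, before balancing.

The subroutine FindSplit, shown in Figure 2, requires no communication. We call a set $S\subseteq U$ *short* if $|S|<2m$. There are at most $L=t^{2m}$ short sets. All choices are made by a fixed public rule. The next section shows that the choice at line 5 is always possible.

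```
FindSplit
Return: sets R′ ⊆ R and C′ ⊆ C
 1  Y ← R
 2  while some short S has 0 < |Y[S]| < |R|/L
 3     Y ← Y − Y[S]
 4  for h ∈ C
 5     choose a short S_h such that Y[S_h] ≠ ∅ and the set I of
          terms isolated in U_h on Y[S_h] has λ(I) ≤ λ(U_h)/2
 6  S ← a most frequent value of S_h
 7  return (Y[S], {h ∈ C : S_h = S})
```

Figure 2: The subroutine FindSplit.

As written, EvalPoly may run for very many rounds. We will see that only $O(\log t)$ of the answers can be "yes," so that its tree has few leaves and can be balanced.

## 4 Properties of Isolated Terms

We first show that, above a few well-chosen terms, at least half of a polynomial's terms become constant or coincide with one another. The statement holds for every weighting of the terms and every finite set of points, and the protocol needs both of these freedoms.

**Theorem 2** *Let $g:X\to F$ satisfy $s(g)\le m$, where $m\ge1$. Let $Y\subseteq X$ be finite and nonempty, and suppose that*

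$$g=c+\sum_{\tau\in U}c_\tau\pi_\tau\quad\text{on }\langle Y\rangle,\qquad\text{with all }c_\tau\ne0.\tag{3}$$

*Let $\lambda$ be any positive weighting of $U$. Then there is a set $S\subseteq U$ with $|S|<2m$ and $Y[S]\ne\emptyset$ such that the terms isolated in $U$ on $Y[S]$ have total weight at most $\lambda(U)/2$.*

The proof rests on a way of building sensitive cubes. On the boolean domain one would take unions of disjoint blocks. In a general semilattice, joins need not exist or distribute over meets, so we build the cube from above, using meets alone.

**Lemma 3** *Assume (3). Let $\tau_1,\dots,\tau_r\in U$, and let $Y_i=Y[\{\tau_j:j\ne i\}]$. If each $\tau_i$ is isolated in $U$ on $Y_i$, then $s(g)\ge r$.*

**Proof:** We may assume that $r\ge1$. Since $\pi_{\tau_1}$ does not vanish on $Y_1$, some $y\in Y$ lies above all of $\tau_1,\dots,\tau_r$. Define

$$x_i=\bigwedge Y_i,\qquad v_i=y\wedge\bigwedge_{j\ne i}x_j.$$

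These points belong to $\langle Y\rangle$. For $j\ne i$, every element of $Y_j$ lies above $\tau_i$. Hence $\tau_i\le v_i$.

By equations (1) and (3), for all $u\in\langle Y_i\rangle$,

$$g(u\wedge v_i)=c+\sum_{\tau\in U,\ \tau\le v_i}c_\tau\pi_\tau(u).$$

The term $\tau_i$ occurs in this sum and is isolated on $Y_i$. By Lemma 1, the sum is not constant on $\langle Y_i\rangle$. The least element of $\langle Y_i\rangle$ is $x_i$, so there is a point $u_i\ge x_i$ with

$$g(u_i\wedge v_i)\ne g(x_i\wedge v_i).\tag{4}$$

For $I\subseteq\{1,\dots,r\}$, let

$$\phi(I)=y\wedge\bigwedge_{i\in I}u_i\wedge\bigwedge_{i\notin I}x_i.$$

Because $x_i\le u_i$ for every $i$, we have $\phi(I)\wedge\phi(J)=\phi(I\cap J)$. Moreover, $\phi(\{i\})=u_i\wedge v_i$ and $\phi(\emptyset)=x_i\wedge v_i$. By (4), $\phi$ is a sensitive $r$-cube. ■

**Proof of Theorem 2:** If no term of $U$ lies below a point of $Y$, take $S=\emptyset$. Otherwise, draw $\tau_1,\dots,\tau_{2m}$ independently from $U$ with probabilities proportional to $\lambda$, and condition on the event that $Y[\{\tau_1,\dots,\tau_{2m}\}]\ne\emptyset$. This event has positive probability, since repetitions are allowed. The conditional distribution is invariant under permutations of the indices.

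Call an index $i$ *good* if $\tau_i$ is isolated in $U$ on $Y[\{\tau_j:j\ne i\}]$. Deleting the indices that are not good only enlarges these sets, so the terms with good indices satisfy the hypothesis of Lemma 3. There are therefore never more than $m$ good indices. By symmetry, the index $2m$ is good with probability at most $1/2$.

Fix an outcome of $\tau_1,\dots,\tau_{2m-1}$ that has positive probability, and given which the index $2m$ is good with probability at most $1/2$. Let $S=\{\tau_1,\dots,\tau_{2m-1}\}$. Then $Y[S]\ne\emptyset$, and $\tau_{2m}$ is distributed in proportion to $\lambda$ on

$$V=\{\tau\in U:Y[S\cup\{\tau\}]\ne\emptyset\}.$$

Every term isolated on $Y[S]$ belongs to $V$. Thus the isolated terms have weight at most $\lambda(V)/2\le\lambda(U)/2$. ■

The next theorem is the only step of the upper bound that uses the characteristic of the field. Its proof follows [7, 11].

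**Theorem 4** *Let $F$ have characteristic zero, and let $g$ be a polynomial on $T$ with values in $\{0,1,\dots,k\}$. Then $s(g)\le4(k+1)\lceil\log 4t\rceil^2$.*

**Proof:** Let $\phi$ be a sensitive $m$-cube with $m\geq1$, let $H=g\circ\phi$, and let $d=\lceil\log4t\rceil$. For each $\tau$, the family $\{I:\tau\le\phi(I)\}$ is closed upward and under intersection. So $\pi_\tau\circ\phi$ is zero or a monomial, and $H$ is a multilinear polynomial in $m$ boolean variables with at most $t$ monomials. Its values are integers, hence so are its coefficients, and we may regard it as real.

At least $m/2$ of the nonzero integers $H(\{i\})-H(\emptyset)$ have the same sign. Let $J$ be a uniformly random subset of the corresponding indices. With probability at least $1/2$ we have $|J|\ge m/4$. The probability that $J$ contains all the variables of some monomial of degree at least $d$ is at most $t2^{-d}\le1/4$. So there is a set $J$ of size $n\ge m/4$ on whose subsets $H$ has degree less than $d$.

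The average of $H$ over the $j$-element subsets of $J$ is a polynomial $p(j)$ of degree less than $d$. It satisfies $0\le p(j)\le k$ for $j=0,\dots,n$, and $|p(1)-p(0)|\ge1$. Let $\gamma\ge1$ be the maximum of $|p'|$ on $[0,n]$. On this interval $p$ lies between $-\gamma/2$ and $k+\gamma/2$, so Markov's inequality for polynomials gives $\gamma\le d^2(k+\gamma)/n$. Hence $n\le(k+1)d^2$. ■

## 5 Analysis and Correctness

We now apply Theorem 2 to the protocol, beginning with its subroutine.

**Lemma 5** *In every state, FindSplit returns sets with $|R'|\ge|R|/L$ and $|C'|\ge|C|/L$. If $K$ is the set of terms of $U$ that are not leaders on $R'$, then*

$$\lambda(U_h\cap K)\ge\lambda(U_h)/4\qquad\text{for every }h\in C'.$$

**Proof:** Each short set $S$ is used at most once at line 3, because $Y[S]$ is empty afterwards. Each use removes fewer than $|R|/L$ points. So the loop ends with $Y\ne\emptyset$, and then every nonempty $Y[S]$ with $S$ short has at least $|R|/L$ points.

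Since $\langle Y\rangle\subseteq\langle R\rangle$, Theorem 2 applies to each expression (2) and supplies the sets $S_h$. This gives the bound on $|R'|$. The bound on $|C'|$ is the pigeonhole principle.

Let $h\in C'$, and let $N$ be the set of terms of $U_h$ that are not isolated in $U_h$ on $R'$. By line 5, $\lambda(N)\ge\lambda(U_h)/2$. If $\tau\in N$ is a leader, then its class contains another term $\sigma\in U_h$. This term lies in $N\cap K$, and $\lambda(\sigma)\ge\lambda(\tau)$ because leaders maximize $w$. Different leaders yield different terms $\sigma$. Therefore $\lambda(N\cap K)\ge\lambda(N)/2$. ■

We measure progress by the potential

$$\Phi=w(U)\cdot\max_{h\in C}\lambda(U_h).$$

Initially $\Phi\le t^2$. As long as some $U_h$ contains a term $\tau$, we have $\Phi\ge w(\tau)\lambda(\tau)=1$.

**Lemma 6** *An answer "yes" multiplies $\Phi$ by at most $15/16$. An answer "no" does not increase $\Phi$, and it multiplies $|R||C|$ by at most $1-1/L$.*

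**Proof:** Suppose that Alice says "yes." Removing $K$ multiplies $w(U)$ by at most $15/16$. For every $h\in C$, merging deletes terms or replaces them by terms of at least the same weight $w$. So $\lambda(U_h)$ does not increase.

Suppose that Bob says "yes." Doubling the weights on $K$ multiplies $w(U)$ by at most $17/16$. It also halves $\lambda$ on $K$, which by Lemma 5 multiplies $\lambda(U_h)$ by at most $7/8$ for every $h\in C'$. Finally, $(17/16)(7/8)<15/16$.

An answer "no" leaves the weights and the remaining expressions unchanged. By Lemma 5, it removes at least a $1/L$ fraction of $R$ or of $C$. ■

**Lemma 7** *EvalPoly outputs $g(x)$, and its protocol tree has $2^{O(m\log^2t+\log q)}$ leaves.*

**Proof:** We omit the branches that no input reaches. At all times $x\in R$, $g\in C$, and the expressions (2) are valid. So $g(x)=c_g$ when the loop ends.

By Lemma 6, an execution contains at most $P=1+\lfloor\log_{16/15}t^2\rfloor$ answers "yes." The product $|R||C|$ starts at no more than $(2q)^t$, never increases, and never falls below 1. So an execution contains at most $Q=\lfloor Lt\ln2q\rfloor$ answers "no."

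A leaf is determined by the positions of the answers "yes" together with the value announced. The number of leaves is therefore at most $q(P+Q+1)^P$. Since $P=O(\log t)$ and $L=t^{2m}$, the logarithm of this number is

$$O\big(\log q+m\log^2t+\log t\cdot\log\log4q\big).$$

The last summand is at most $\log^2t+(\log\log4q)^2$, and is absorbed by the other two. ■

The balancing lemma now gives the general bound.

**Theorem 8** *Let $T$ be a set of at most $t$ terms in a semilattice $X$, and let $F$ be any field. Let $G$ be a set of polynomials on $T$, each of sensitivity at most $m$, with values in a fixed set of $q$ elements, where $t\ge2$ and $m\ge1$. If Alice holds $x\in X$ and Bob holds $g\in G$, then they can compute $g(x)$ with $O(m\log^2t+\log q)$ bits.*

Combining this with Theorem 4, we obtain our main result.

**Theorem 9** *Let $T$ be a set of at most $t$ terms in a semilattice $X$, where $t\geq2$, and let $F$ have characteristic zero. If Alice holds $x\in X$ and Bob holds any polynomial $g$ on $T$ with values in $\{0,1,\dots,k\}$, where $k\geq1$, then they can compute $g(x)$ with $O(k\log^4t)$ bits. In particular, $O(\log^4t)$ bits suffice for boolean polynomials.*

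## 6 Applications and Extensions

**Matrices whose rows are closed under intersection.** Let $M$ be a nonzero boolean matrix. Consider a factorization $M=AB$ in which $A$ is boolean and $B$ is real. We call it *closed* if $uB$ is a boolean vector whenever $u$ is the coordinatewise AND of a nonempty set of rows of $A$. This is automatic if the rows of $A$ are closed under AND. Let $\rho(M)$ be the least number of columns of $A$ in a closed factorization.

**Theorem 10** *For every nonzero boolean matrix $M$,*

$$\log\operatorname{rank}M\ \le\ \log\rho(M)\ \le\ D(M)\ \le\ O\big(\log^4 (2\rho(M))\big).$$

*In particular, $D(M)=O(\log^4 (2t))$ whenever $M=AB$ for a boolean matrix $A$ with $t$ columns whose rows are closed under AND, under OR, or under ternary majority.*

**Proof:** The first inequality is clear. For the second, the leaves of a protocol that output 1 give a factorization $M=AB$ of inner dimension at most $2^{D(M)}$ in which both factors are boolean. If $u$ is an AND of rows of $A$, then $uB$ is a nonnegative integer vector dominated by a row of $M$. So this factorization is closed.

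For the third, take a closed factorization and let $X$ be the closure of the rows of $A$ under AND. On $X$, the $j$th coordinate function either vanishes or equals $\pi_\tau$, where $\tau$ is the meet of the vectors whose $j$th coordinate is 1. Each column of $B$ thus defines a boolean polynomial on these terms, and Theorem 9 applies.

If the rows of $A$ are closed under OR, complement every column. If they are closed under majority, complement some columns so that one row becomes zero, and note that $\operatorname{maj}(0,u,v)=u\wedge v$. In both cases the new rows are closed under AND. After a column of ones is appended, the span of the new columns contains the old ones, so $\rho(M)\le t+1$. ■

Thus $\log\rho(M)$ characterizes deterministic communication up to a polynomial. The log-rank conjecture is equivalent to the statement that $\rho(M)$ is quasipolynomial in the rank.

By Post's classification [13], a set of boolean vectors that is closed under some operation depending on at least two arguments is closed under AND, OR, majority, or $u\oplus v\oplus z$. Theorem 10 settles three of these four cases. The fourth contains the XOR-functions, and we do not resolve it.

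**Meet matrices.** For a polynomial $f$, let $M_f$ be the matrix $(f(a\wedge b))_{a,b\in X}$. Its rank is the sparsity of $f$; see the appendix of [15], which follows Wilf [17].

**Theorem 11** *Let $f:X\to\{0,1\}$ be a polynomial of sparsity $t\ge2$ over any field. Then*

$$\Omega(s(f)+\log t)\ \le\ D(M_f)\ \le\ O(s(f)\log^2t).$$

*In characteristic zero, $D(M_f)=O(\log^4\operatorname{rank}M_f)$.*

**Proof:** Since $f$ is not constant, $s(f)\ge1$. By equation (1), $g_b(x)=f(x\wedge b)$ is a polynomial on the terms of $f$. If $\phi$ is a sensitive cube for $g_b$, then $I\mapsto\phi(I)\wedge b$ is a sensitive cube for $f$. So $s(g_b)\le s(f)$, and the upper bounds follow from Theorems 8 and 9.

The rank gives $D(M_f)\ge\log t$. If $\phi$ is a sensitive $m$-cube for $f$, then the value $f(\phi(I)\wedge\phi(J))$ distinguishes $|I\cap J|=0$ from $|I\cap J|=1$. This task requires $\Omega(m)$ bits [14]. ■

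For example, the log-rank conjecture holds for every boolean function of the intersection of two subspaces of a finite vector space, of the common refinement of two partitions, or of the components of the union of two graphs on the same vertices. Over finite fields, the theorem shows that set disjointness is the only obstruction to a polylogarithmic protocol for a meet matrix.

**Optimality.** The product $m\log^2t$ in Theorem 8 cannot be substantially improved. We use the following theorem of Balodis et al. [1]. For infinitely many $n$, there is an $n$-vertex graph $\Gamma$ such that any cover of its disjoint (clique, independent set) pairs, by rectangles containing only disjoint pairs, has size at least $\chi$, where

$$\log\chi\ge\log^2n/(\log\log n)^{O(1)}.$$

The rest is the usual direct-sum argument for covers [5].

**Theorem 12** *For infinitely many $n$ and every $1\le m\le n$, there is an instance of Theorem 8 over the reals, with $t=mn$ and $q=m+1$, that requires $m\log^2t/(\log\log t)^{O(1)}$ bits.*

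**Proof:** Take $m$ disjoint copies of $\Gamma$. Let $X$ consist of the vertex sets that meet each copy in a clique, possibly empty, ordered by inclusion. The terms are the singletons. Bob holds a set $W$ that meets each copy in an independent set, and his polynomial is $g(x)=|x\cap W|\le m$. In a sensitive $r$-cube, the $r$ sets $\phi(\{i\})-\phi(\emptyset)$ are disjoint, each meets $W$, and all lie in one member of $X$. Hence $s(g)\le m$.

Call a rectangle of disjoint pairs a *zero rectangle*. There is a nonempty set $Z$ of disjoint pairs of $\Gamma$ such that every zero rectangle contains at most a fraction $\delta=3n/\chi$ of $Z$. Otherwise, greedy selection would cover all of the at most $4^n$ disjoint pairs with at most $1+n\ln4/\delta<\chi$ rectangles.

A zero rectangle for the $m$ copies projects to a zero rectangle in each copy. It therefore contains at most a fraction $\delta^m$ of $Z^m$. Thus every protocol has at least $\delta^{-m}$ leaves, and uses at least $m(\log\chi-\log3n)$ bits. Since $n\le t\le n^2$, the theorem follows. ■

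**Decision lists.** Schapire and Sellie observed that shallow decision trees with monomial tests compute sparse polynomials. The example in the introduction shows that the converse fails on general semilattices. There is, however, a converse for decision lists. Here a *rule* consists of a set $S\subseteq T$ and a value. On input $x$, a list outputs the value of the first rule whose terms all lie below $x$.

**Theorem 13** *Every polynomial $g$ on $T$ of sensitivity at most $m$, where $m\geq1$, is computed by a decision list whose rules each contain $O(m\log t)$ terms. In characteristic zero, every boolean polynomial on $T$ has a decision list of length $2^{O(\log^4t)}$.*

**Proof:** Let $Y\subseteq R_0$ be nonempty. Apply Theorem 2 with equal weights, and merge on the resulting set $Y[S]$. At most half of the terms are isolated. The others are constant or fall into classes of size at least two, so at most three quarters of the terms remain.

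Repeat with $Y[S]$ in place of $Y$. After $O(\log t)$ repetitions no terms remain. The union $S^*$ of the chosen sets has size $O(m\log t)$, and $g$ is constant on the nonempty set $Y[S^*]$.

Starting from $Y=R_0$, append the corresponding rule to the list, delete $Y[S^*]$ from $Y$, and continue until $Y$ is empty. The list is correct on $R_0$, and hence on $X$. No set $S^*$ occurs twice, so the length is $t^{O(m\log t)}$. Theorem 4 gives the last statement. ■

Polynomial length is not attainable, even on the boolean domain. Following [12], take a complete ternary tree of depth $d\ge1$ whose gates compute the not-all-equal function

$$y_1+y_2+y_3-y_1y_2-y_1y_3-y_2y_3.$$

At each leaf place $u+v-2uv$ on a fresh pair of variables. The sparsities satisfy $t_0=3$ and $t_{d+1}\le6t_d^2$, so $\log t_d=O(2^d)$. An input with exactly one 1 in each pair has value 0, and turning off any one of its 1's changes the value. The rule that decides this input must therefore test exactly its set of 1's. Hence any list has at least $2^{3^d}\geq 2^{\Omega(\log^{1.58}t_d)}$ rules.

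## 7 Conclusions and Open Problems

We have shown that a real polynomial with $t$ public terms that is boolean on a semilattice can be evaluated with $O(\log^4t)$ bits, even when its coefficients are known to only one party. Closure under meets on one side of a matrix is thus enough for the log-rank conjecture.

The correct exponent lies between 2 and 4. Since Theorem 8 is nearly tight, a better upper bound would have to improve Theorem 4 or use the boolean values in some further way. We also do not know whether the players' computations can be made efficient.

Finally, one may ask how much closure is needed. Suppose that $M=AB$, where $A$ is boolean with $t$ columns, and that $uB$ is boolean whenever $u$ is the AND of at most $j$ rows of $A$. For $j=1$, a polylogarithmic bound on $D(M)$ is the full log-rank conjecture.

For $j\ge1+2\log t$, the factorization is already closed. Indeed, let $g$ be the linear form given by a column of $B$, and let $u_0\wedge\dots\wedge u_n$ be a shortest meet of rows on which $g$ is not boolean. On subsets $I$ of $\{1,\dots,n\}$, the function

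$$I\mapsto(g^2-g)\Big(u_0\wedge\bigwedge_{i\notin I}u_i\Big)$$

is nonzero only at $I=\emptyset$, so it has $2^n$ monomials. It also has at most $t^2$ monomials. Hence $n+1\le j$, a contradiction.

The intermediate values of $j$ remain open. The case $j=2$ is especially natural, since pairwise meets are all that the stability condition of [15] examines.
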